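# Finite-time multirobot rendezvous with line-of-sight sensors in simply connected nonconvex environments

Claude

*Autonomous unpublished manuscript*

***Abstract*— We bound the time that memoryless robots with limited-range line-of-sight sensors need to meet in an unknown, simply connected planar environment. The robots are points with exact sensing and no common reference frame. Initially they form a connected graph whose edges have length at most $r$ and clearance at least $\epsilon$ from the boundary. Sight lines and displacements may give up a known, arbitrarily small amount $\delta>0$ of this clearance. We design an algorithm that brings synchronous robots to exactly the same point within $C(1+D/r)^2$ steps, where $D$ is their initial geodesic diameter. The constant $C$ is polynomial in $r/\delta$ and in the ratio of $r$ to the maximum step size. It depends neither on the number of robots nor on the shape of the environment. For asynchronous robots with instantaneous moves and a known bound on delays, we prove convergence to a common point.**

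## I. Introduction

A group of robots that cannot communicate stays together only as long as its members keep seeing one another. In a nonconvex environment this requirement can immobilize a robot, because two sight lines that graze the walls may forbid every useful move. This paper asks how long such a group needs to rendezvous.

Our starting point is the work of Ganguli, Cortés and Bullo [1], which extends the circumcenter algorithm of Ando et al. [2] to environments without holes. Its main result, [1, Theorem V.4], asserts that synchronous robots converge asymptotically to a common point when their robust visibility graph is connected. It gives no rate, and asynchronous operation is studied by simulation only.

More is known in the absence of obstacles. Degener et al. [3] prove that $n$ synchronous robots meet in $O(n^2)$ steps. Castenow et al. [4] obtain the bound $O(1+D^2/r^2)$, which is independent of $n$. Kirkpatrick et al. [5] prove convergence under bounded asynchrony. In these works sight is limited by distance alone. Meeting problems inside polygons have been studied for searchers with unlimited range [6] and for two agents with memory [7]. We know of no earlier time bound for the problem of [1].

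We use the robots, environments and initial conditions of [1], and the line-of-sight sensor described there. There is one important difference. The algorithm in [1] uses only sight lines and displacements of clearance $\epsilon$. Ours keeps the robot positions at clearance $\epsilon$, but also uses sight lines and displacements of clearance $\epsilon-\delta$, where $\delta\in\,]0,\epsilon]$ is a design parameter. Accordingly, it preserves the connectivity of a slightly larger graph. We do not treat $\delta=0$.

The main contribution is Theorem V.1. It replaces asymptotic convergence by exact rendezvous, with a time bound of the same order in $D$ as that of [4], uniformly over group sizes and environments. Theorem VI.1 establishes convergence under bounded delays. We also explain why a margin is used. No bound of our form is possible if displacements must keep clearance $\epsilon$. Moreover, the algorithm of [1] fails on a degenerate configuration of four robots, so [1, Theorem V.4] needs a further hypothesis. Our theorems cover that configuration.

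The approach has three parts. First, we exploit the nonpositive curvature of the shortest-path metric, as was done for pursuit in [8] and for consensus in [9]. Second, we preserve shortest paths that are *almost* straight. The pairwise constraints descend from [2], use points a short way toward distant neighbors as in [5], and absorb delays by a quadratic descent estimate as in [11]. Third, we prove that a robot can be blocked by a sight line only if its neighbor is hidden a definite amount deeper in the environment. Qualitative arguments with hidden pockets appear in [1, Appendix II] and [10]. Our estimate lets us alternate between emptying pockets and shrinking an enclosing ball. The shrinking ball and the two-step treatment of small clusters are adapted from [3], [4].

Section II collects geometric facts and Section III specifies the model. Section IV treats connectivity, and Section V presents the algorithm and the main theorem. Section VI discusses asynchronism and the margin. Proofs are in Appendices I–IV.

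## II. Geometric notions

Let $B(p,r)$ be the closed Euclidean disk and $[p,q]$ the closed segment. For a compact environment $Q\subset\mathbb R^2$, let $Q_\epsilon=\{p\mid B(p,\epsilon)\subset Q\}$. We write $X=Q_\epsilon$ and, as in [1], assume that $Q$ and $X$ are *allowable*: compact, simply connected, and with piecewise smooth boundary having finitely many concavities. We use only that $X$ is compact and simply connected and that any two of its points are joined in $X$ by a path of finite length.

Let $d(x,y)$ be the length of a shortest path, or *geodesic*, from $x$ to $y$ in $X$. Convexity of subsets of $X$ and of functions on $X$, as well as $\operatorname{dist}$ and $\operatorname{diam}$, refer to $d$. The relative convex hull $\operatorname{rco}(S)$ is the smallest closed convex subset of $X$ containing $S$. We say that $x$ *sees* $y$ if $[x,y]\subset X$.

By a theorem of Ricks [12], a closed, simply connected, rectifiably connected planar set is a complete CAT(0) space in its path metric. Hence $X$ has the following standard properties [13], [14].

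**(C1)** The unit-speed geodesic $\gamma_{xy}$ from $x$ to $y$ is unique. The distance between two constant-speed geodesics is a convex function of their parameter. The distance to a closed convex set is convex.

**(C2)** For $o\in X$ and $L=d(x,y)>0$, the function $f=d(o,\cdot)^2$ satisfies
$$f(\gamma_{xy}(s))\le (1-s/L)f(x)+(s/L)f(y)-s(L-s).\tag{1}$$

**(C3)** A nonempty closed convex set $K$ has a unique point $\pi_K(x)$ nearest to $x$, and $d(\pi_K(x),y)^2\le d(x,y)^2-d(x,\pi_K(x))^2$ for $y\in K$.

**(C4)** $|d(x,y')^2+d(x',y)^2-d(x,y)^2-d(x',y')^2|\le 2d(x,x')d(y,y')$.

**(C5)** For a nonempty finite set $N$, the function $\sum_{y\in N}d(\cdot,y)^2$ has a unique minimizer $\operatorname{bar}(N)$. Every continuous convex $f$ satisfies $f(\operatorname{bar}(N))\le |N|^{-1}\sum_{y\in N}f(y)$.

The next statement is of a classical type [15]. We prove it because $\partial X$ may have corners.

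**Lemma II.1 (Bounded curvature)** *Unit-speed geodesics of $X$ are continuously differentiable, with $(3/\epsilon)$-Lipschitz derivative.*

For $y\ne x$ let $u(x,y)=\gamma_{xy}'(0)$. Applying (C1) to two geodesics from $x$, using $d\ge\|\cdot\|$, and letting the parameter tend to zero gives
$$d(y,z)\ge\|d(x,y)u(x,y)-d(x,z)u(x,z)\|.\tag{2}$$
Together with (C3), this shows that if $K$ is closed and convex and $x\notin K$, then
$$\langle u(x,\pi_K(x)),u(x,y)\rangle>0\quad\text{for all }y\in K.\tag{3}$$

A *chord* is a connected component of the intersection of $X$ with a line. A geodesic through two points of a chord follows the chord between them.

**Lemma II.2 (Separation by chords)**

(i) *If $u(x,y)$ and $u(x,y')$ point strictly to opposite sides of a line through $x$, then every path in $X$ from $y$ to $y'$ meets the chord of that line containing $x$.*

(ii) *If $\gamma_{yy'}$ meets a chord, then so does every path in $X$ from $y$ to $y'$.*

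(iii) *If $x$ sees no point of a convex set $K$, then $u(x,\cdot)$ is constant on $K$.*

## III. Robots with visibility sensors and the rendezvous and connectivity maintenance problems

There are $n$ identical memoryless robots, with positions $P[t]=(p_1[t],\dots,p_n[t])\in X^n$ for $t\in\mathbb Z_{\ge0}$. They know the range $r$, the maximum step size $s_{\max}$, the clearance $\epsilon$, the margin $\delta\in\,]0,\epsilon]$, and an integer delay bound $\tau\ge1$.

*Sensing model:* A robot at $p$ measures the part of $\partial Q$ in its line of sight up to distance $r+\epsilon$. It also measures every robot position $q$ with $\|p-q\|\le r$ and $[p,q]\subset Q_{\epsilon-\delta}$. An ordinary line-of-sight sensor supplies these data for every $\delta$. Measurements are taken in an arbitrary orthonormal frame, and coincident robots appear as one point.

*Motion model:* Each robot has its own sensing instants $t_0<t_1<\cdots$, with $t_0<\tau$ and $t_{l+1}\le t_l+\tau$. At $t_l$ it computes a target within distance $s_{\max}$. The target becomes its position at some integer time in $]t_l,t_{l+1}]$, and the position is otherwise constant. The case $\tau=1$ is the synchronous model of [1].

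Let $\mathcal G_{\rm sens}$ be the $r$-range robust visibility graph of [1], which joins $p_i$ and $p_j$ when $\|p_i-p_j\|\le r$ and $[p_i,p_j]\subset X$.

**Problem III.1 (Rendezvous)** Bring all robots to one point of $X$, given that $\mathcal G_{\rm sens}$ is initially connected. □

**Problem III.2 (Connectivity maintenance)** Constrain the targets so that initial neighbors in $\mathcal G_{\rm sens}$ detect each other at all times. □

Define
$$\omega=10^{-3}\min\{1/\tau,\ \delta/r,\ s_{\max}/r\},$$
$$\eta=\omega^4,\qquad\lambda=\omega^{12},\qquad c=\omega^{13},\qquad\zeta=\omega^{14},\qquad\sigma=\omega^{27}.$$
In designing and analyzing the algorithm we take $r=1$ as the unit of length. By Lemma II.1, geodesics have $(1/\omega)$-Lipschitz derivative. Thus, for $L=d(x,y)>0$,
$$\|y-x-Lu(x,y)\|\le \frac{L^2}{2\omega},\qquad L-\|x-y\|\le\frac12\int_0^L\|\gamma_{xy}'-u(x,y)\|^2\le\frac{L^3}{6\omega^2}.\tag{4}$$

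## IV. The connectivity maintenance problem

### A. The link graph

We measure how much a geodesic bends by
$$E(x,y)=d(x,y)-(1-\lambda)\|x-y\|.$$
For $x\neq y$ put
$$e(x,y)=\frac{y-x}{\|y-x\|},\qquad g(x,y)=u(x,y)-(1-\lambda)e(x,y).$$
The vector $g$ acts as the negative gradient of $E$ in $x$. Note that $\langle u(x,y),g(x,y)\rangle\ge\lambda$.

**Definition IV.1 (Links)** *Points $x,y\in X$ are* linked *if $d(x,y)\le1$ and $E(x,y)\le\eta$. A link is* $d$-critical *if $d(x,y)\ge1-\zeta$, and* $E$-critical *if $E(x,y)\ge\eta-\zeta$. The graph $\mathcal G_{\rm link}$ joins linked robots.*

Every edge of $\mathcal G_{\rm sens}$ is a link, and so is every pair with $d\le\eta$. Critical links have $d\ge\eta/2$. From now on, neighbors are taken in $\mathcal G_{\rm link}$.

**Lemma IV.2 (Properties of links)**

(i) *If $x\ne y$ are linked, then $\|\gamma'_{xy}-e(x,y)\|\le6\omega$ everywhere and $[x,y]\subset Q_{\epsilon-\delta}$. In particular, $\|g(x,y)\|\le1$ and $\|x-y\|\ge d(x,y)/2$.*

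(ii) *The measurements of a robot at $x$ determine all points linked to $x$, the geodesics to them, and which of them are occupied.*

### B. Constraint sets

Consider a robot at $x$, and let $N$ be the set of occupied points linked to $x$, including $x$. For $y\in N$ with $d(x,y)\ge2\sigma$, write $y_\sigma=\gamma_{xy}(\sigma)$. If there are such points, let
$$H=\operatorname{rco}\{y_\sigma\mid y\in N,\ d(x,y)\ge2\sigma\}.$$
All of $H$ is within distance $\sigma$ of $x$.

**Definition IV.3 (Constraint set)** *The set $\mathcal C(x,N)$ consists of the points $z\in H\setminus\{x\}$ such that*

(a) *$\langle u(x,z),g(x,y)\rangle\ge\lambda/5$ for every $E$-critical $y\in N$; and*

(b) *either $z=\pi_H(x)$, or $\langle u(x,z),u(x,y)\rangle\ge\lambda/5$ for every $d$-critical $y\in N$.*

**Proposition IV.4 (Links are preserved)** *Suppose that every target is within $d$-distance $4\sigma$ of the robot computing it, and that robots with a critical neighbor choose their targets in $\mathcal C(x,N)\cup\{x\}$. Then robots linked at time $0$ are linked at all times.*

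## V. The rendezvous problem: Algorithm design and analysis results

### A. The `Link Contraction Algorithm`

Call a robot *clustered* if $\operatorname{diam}(N)<4\sigma$. A clustered robot moves to the barycenter of its neighbors. Any other robot takes a safe step into $H$ if there is one, and otherwise waits.

TABLE I: `Link Contraction Algorithm`

> At each sensing instant, a robot at $x$ does the following:
>
> 1: compute $N$
>
> 2: **if** $\operatorname{diam}(N)<4\sigma$, **return** $\operatorname{bar}(N)$
>
> 3: **if** $\mathcal C(x,N)\ne\emptyset$, **return** any point of $\mathcal C(x,N)$
>
> 4: **return** $x$

In step 3 some neighbor is at distance at least $2\sigma$, so $H$ is defined. Any selection rule may be used there. By Lemma IV.2 the robot knows the convex set $\{z\mid d(x,z)\le\eta\}$, in which the barycenter, hull and projection are computed. Only distances and angles enter the definitions, so no common frame is needed.

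Every target lies in $\operatorname{rco}(N)$ and within distance $4\sigma\le s_{\max}$ of $x$. It is therefore linked to $x$, and the displacement lies in $Q_{\epsilon-\delta}$. Clustered robots have no critical neighbor, so Proposition IV.4 applies.

### B. Main convergence result

**Theorem V.1 (Exact rendezvous in quadratic time)** *Let $Q$ and $Q_\epsilon$ be allowable, let $0<\delta\le\epsilon$, and let the robots of Section III be synchronous. For $P[0]\in Q_\epsilon^n$ put $D=\max_{i,j}d(p_i[0],p_j[0])$ and*
$$T=\left\lceil\Big(\frac{10^3\,r}{\min\{r,\delta,s_{\max}\}}\Big)^{81}\Big(1+\frac Dr\Big)^2\right\rceil .$$
*Every trajectory of the* `Link Contraction Algorithm` *satisfies:*

(i) *robots that are linked at some time stay linked, and hence stay within range and in line of sight of each other;*

(ii) *$\operatorname{rco}(P[t+1])\subset\operatorname{rco}(P[t])$ for all $t$;*

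(iii) *if $\mathcal G_{\rm link}$ is initially connected, in particular if $\mathcal G_{\rm sens}$ is, then all robots rest at one point from time $T$ on;*

(iv) *if $\mathcal G_{\rm link}$ initially has $k$ components, then from time $kT$ on the robots are at rest and any two either coincide or are not linked.*

In the connected case $D\le(n-1)r$, so $T=O(n^2)$ for fixed $r$, $\delta$ and $s_{\max}$. If the environment is also fixed, $T$ stays bounded as $n\to\infty$. We have not optimized the exponent $81$, and we do not claim that the exponent $2$ is optimal.

## VI. Practical implementation issues

### A. Robustness against asynchronism

**Theorem VI.1 (Convergence with bounded delays)** *Let $Q$ and $Q_\epsilon$ be allowable, let $0<\delta\le\epsilon$, and let $\tau\ge1$. If $\mathcal G_{\rm link}$ is initially connected, then under every schedule allowed in Section III the* `Link Contraction Algorithm` *preserves the initial links, and all robots converge to the same point of $\operatorname{rco}(P[0])$.*

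Unlike the obstacle-free model of [5], ours does not let a robot be observed partway through a move.

### B. The role of the margin

**Proposition VI.2 (The bound must depend on the margin)** *For all $r>0$ and $0<\delta\le\epsilon$, there are allowable $Q,Q_\epsilon$ and an initial configuration, with $\mathcal G_{\rm sens}$ connected and $D\le4\epsilon$, from which rendezvous by straight displacements inside $Q_{\epsilon-\delta}$ takes at least $\frac16\sqrt{\epsilon/\delta}$ steps.*

Displacements inside $Q_\epsilon$ are subject to this bound for every $\delta$. They therefore admit no time bound in terms of $D$, $r$, $\epsilon$ and $s_{\max}$ alone.

**Proposition VI.3 (A deadlock without margin)** *There are a simple polygon $Q$, parameters $\epsilon,r$ with $Q_\epsilon$ allowable, and four robots with $\mathcal G_{\rm sens}$ connected that do not converge to a common point under the* `Perimeter Minimizing Algorithm` *of [1, Table II], for either choice of its constraint graph.*

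## VII. Conclusions

With a fixed positive margin, synchronous memoryless robots in a simply connected environment can rendezvous in time quadratic in their geodesic diameter, however many they are. They still converge under bounded delays. Our step sizes are far too small for direct use, and the analysis assumes exact measurements and computation. Better constants, noise, environments with holes, and a correct algorithm for all connected configurations when $\delta=0$ are left open.

## Appendix I: Proofs of results in Section II

*Proof of Lemma II.1:* Put $\varrho=\epsilon/3$. We claim that a geodesic of length at most $\varrho$ lies in every disk $B(z,\varrho)$ containing its endpoints.

Otherwise it has a subarc $\beta$ with endpoints $a,b$ on the circle and all other points outside the disk. Since $\beta\subset B(a,\varrho)$, its radial projection onto the circle lies in a semicircle and covers the minor arc $ab$. That arc is strictly shorter than $\beta$, so it contains a point outside $X$. By the definition of $X$, this point lies in an open disk $U$ of radius $\epsilon$ that misses $X$. Let $q$ be the center of $U$. Then $\|q-z\|\ge\|q-a\|-\varrho\ge2\varrho$. The intersection of $U$ with the circle is an arc avoiding $a$ and $b$, so it lies inside the minor arc. Its midpoint is on the ray from $z$ through $q$. Hence $\beta$ meets this ray at a distance between $\varrho$ and $2\varrho$ from $z$. Such a point belongs to $U$, a contradiction.

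Now let $\gamma$ be a geodesic and $0<t-s\le\varrho$. The arc $\gamma([s,t])$ lies in both disks of radius $\varrho$ whose boundaries pass through $\gamma(s)$ and $\gamma(t)$. This lens has half-angle at most $\alpha=\arcsin((t-s)/(2\varrho))$. Thus the secant direction over a subinterval of $[s,t]$ is within angle $\alpha$ of that over $[s,t]$ if the intervals share an endpoint, and within $2\alpha$ in general. It follows that secant directions over intervals shrinking to $s$ converge to a unit vector $v(s)$, with $\|v(s)-v(t)\|\le2\sin\alpha=(t-s)/\varrho$. Since $\gamma$ is Lipschitz and $\gamma'=v$ almost everywhere, the lemma follows. ■

*Proof of Lemma II.2:* (i) Let $\Sigma$ be the chord. The geodesics $\gamma_{xy}$ and $\gamma_{xy'}$ meet $\Sigma$ only at $x$. Suppose a path from $y$ to $y'$ misses $\Sigma$, and close it into a loop with these geodesics. The line contains points outside $X$ arbitrarily close to each end of $\Sigma$. By compactness we can choose two of them, $q_-$ and $q_+$, so that $[q_-,q_+]\supset\Sigma$ meets the loop only at $x$, where the loop crosses it once. The winding numbers about $q_-$ and $q_+$ then differ by one. But both vanish, because $X$ is simply connected.

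(ii) Let $\gamma=\gamma_{yy'}$ meet the chord $\Sigma$ for the last time at $s_0$. We may assume $y'\notin\Sigma$. The geodesic cannot stay on the line of $\Sigma$ just after $s_0$, so there are $s_k\downarrow s_0$ with $\gamma'(s_k)$ transversal to that line. By (i), any path from $y$ to $y'$ meets the parallel chord through $\gamma(s_k)$ at a point $q_k$. A limit point $q$ of the $q_k$ lies on the path and on the line, and $[\gamma(s_0),q]\subset X$. Hence $q\in\Sigma$.

(iii) Two distinct unit vectors point to opposite sides of some line. If $u(x,\cdot)$ took two values on $K$, then by (i) the set $K$ would meet a chord through $x$, and $x$ would see a point of $K$. ■

## Appendix II: Proofs of results in Section IV

*Proof of Lemma IV.2:* Write $\gamma=\gamma_{xy}$, $L=d(x,y)$ and $e=e(x,y)$. We have
$$\tfrac12\int_0^L\|\gamma'-e\|^2=L-\|x-y\|\le\omega^4.$$
Suppose two tangents of $\gamma$ are at distance $\Theta$. Their parameters differ by at least $\omega\Theta$, and one of the tangents is at distance at least $\Theta/2$ from $e$. Hence $\|\gamma'-e\|\ge\Theta/4$ on an interval of length $\omega\Theta/4$. This gives $\omega\Theta^3/128\le\omega^4$, so $\Theta\le6\omega$. The tangents thus fill an arc of diameter at most $6\omega$, and this arc contains their normalized mean $e$.

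For $0\le\kappa\le1$, comparing the means of $\gamma'$ over $[0,\kappa s]$ and $[\kappa s,s]$ gives
$$\|x+\kappa(\gamma(s)-x)-\gamma(\kappa s)\|\le6\omega\kappa(1-\kappa)s\le(1-\kappa)\delta.\tag{5}$$
Taking $s=L$ completes the proof of (i).

If $q\in B(\gamma(s),\epsilon)$, then by (5) the point $x+\kappa(q-x)$ is within $\kappa\epsilon+(1-\kappa)\delta\le\epsilon$ of $\gamma(\kappa s)$. Hence $[x,q]\subset Q$, and also $\|x-q\|\le1+\epsilon$. So $\gamma$ lies in the set $X_x\subset X$ of points whose $\epsilon$-disk is entirely in line of sight of $x$ and within distance $1+\epsilon$ of it. The robot knows $X_x$. Path distance from $x$ in $X_x$ is at least $d$, with equality for linked points. Testing Definition IV.1 with this distance therefore gives the correct answer. By (i), robots at linked points are detected. ■

**Lemma A.1 (Descent with outdated information)** *Let $\Phi\in\{d,E\}$, let $y\in N$ be $\Phi$-critical, let $z\in\mathcal C(x,N)$, and put $a=d(x,z)$. Then, for every $y'\in X$,*
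$$\Phi(z,y')-\Phi(x,y')\le-\omega^{-5}a^2+24\,\omega^{-4}a\,d(y,y').$$

*Proof:* First let $y'=y$. Put $u=u(x,y)$, $v=u(x,z)$, $\kappa=\sqrt{a/\omega}\le\omega^{13}$, $h=\omega\kappa$ and $w=\gamma_{xy}(h)$. Note that $a=\kappa h$. By (4), the vectors $(w-x)/h$ and $(z-x)/a$ are within $\kappa/2$ of $u$ and $v$, respectively. Therefore
$$\|z-w\|\le\sqrt{h^2+a^2-2ha(\langle u,v\rangle-\kappa)}\le h-a\langle u,v\rangle+\tfrac32a\kappa.$$
Since $d(z,w)\le2h$, (4) also gives $d(z,w)\le\|z-w\|+\frac43a\kappa$. Adding $d(w,y)=d(x,y)-h$, we get
$$d(z,y)\le d(x,y)-a\langle u,v\rangle+\tfrac{17}{6}a\kappa.$$
Moreover $\|z-y\|\ge\|x-y\|-a\langle e(x,y),v\rangle-a\kappa^2/2$, so
$$E(z,y)\le E(x,y)-a\langle g(x,y),v\rangle+3a\kappa.$$
When the relevant inner product is at least $\lambda/5$, the decrease is at least $a\lambda/10\ge\omega^{-5}a^2$. The remaining case is $\Phi=d$ and $z=\pi_H(x)$. Here (C3) gives $d(z,y_\sigma)\le\sqrt{\sigma^2-a^2}$, so the decrease is at least $a^2/(2\sigma)\ge\omega^{-5}a^2$.

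For general $y'$ put $b=d(y,y')$, $\Delta=d(z,y)-d(x,y)$ and $S=d(z,y)+d(x,y)$. Define $\Delta',S'$ likewise with $y'$. By (C4), $|S'\Delta'-S\Delta|\le2ab$. Also $|S-S'|\le2b$ and $|\Delta'|\le a$. Hence
$$|\Delta'-\Delta|\le4ab/S\le8ab/\eta.$$
The same argument for the Euclidean distance, with $\|x-y\|\ge\eta/4$, gives $16ab/\eta$. Adding these bounds proves the claim. ■

*Proof of Proposition IV.4:* Let $p[t],q[t]$ be two initially linked robots, and suppose they first fail to be linked at time $t^*$. Write $\Phi[t]=\Phi(p[t],q[t])$. Then $\Phi[t^*]>\beta$, where $(\Phi,\beta)$ is $(d,1)$ or $(E,\eta)$. Let $t'$ be the last time before $t^*$ with $\Phi[t']\le\beta-\zeta/2$, or $t'=0$ if there is none. In one step $\Phi$ changes by at most $16\sigma$, and $16\tau\sigma\le\zeta/2$. So the link is $\Phi$-critical at all times $s\ge0$ with $t'-\tau<s<t^*$.

Put $a_t=d(p[t],p[t+1])$, $b_t=d(q[t],q[t+1])$ and $m_t=a_t^2+b_t^2\le32\sigma^2$, all taken to be zero for $t<0$. A move made between $t$ and $t+1$ was computed at a time in $]t-\tau,t]$. For $t'\le t<t^*$, apply Lemma A.1 to the first robot with $y'=q[t]$, and to the second with $y'=p[t+1]$:
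$$\Phi[t+1]-\Phi[t]\le-\omega^{-5}m_t+24\,\omega^{-4}\sum_{t-\tau<s\le t}(a_tb_s+b_ta_s).$$
Use $a_tb_s+b_ta_s\le(m_t+m_s)/2$ and sum over $t$. Since $24\tau\le1/\omega$, all terms with index at least $t'$ are absorbed by the negative terms, leaving
$$\Phi[t^*]-\Phi[t']\le12\,\tau\omega^{-4}\sum_{t'-\tau<s<t'}m_s.$$
The right side is zero if $t'=0$, and is less than $\zeta/2$ in any case. Hence $\Phi[t^*]\le\beta$, a contradiction. ■

## Appendix III: Additional analysis results and proof of Theorem V.1

Fix $o=p_1[0]$. The robots do not know this point. A robot at $x\ne o$ is *free* if

- $\langle u(x,o),g(x,y)\rangle\ge\lambda$ for each $E$-critical neighbor $y$, and
- $\langle u(x,o),u(x,y)\rangle>0$ for each $d$-critical neighbor $y$.

**Lemma A.2 (Free robots can move)** *Let a robot at $x$ be free and not clustered. If some closed convex set $K$ contains $H$ and $o$ but not $x$, then $\mathcal C(x,N)\ne\emptyset$.*

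*Proof:* By (3), the directions from $x$ to points of $K$ lie in an open semicircle. Let $W$ be the smallest arc of this semicircle containing all $u(x,y_\sigma)$, and let $w_0$ be the point of $W$ nearest to $u(x,o)$. For each critical neighbor $y$, the vector $w_0$ lies on the arc between $u(x,o)$ and $u(x,y)$. It is thus a nonnegative combination of them whose coefficients sum to at least one. Since $\langle u(x,y),g(x,y)\rangle\ge\lambda$, both conditions in the definition of a free robot hold with $w_0$ in place of $u(x,o)$.

Every $w\in W$ equals $u(x,z)$ for some $z\in H$. This is clear for the endpoints $u(x,y_\sigma)$ and $u(x,y'_\sigma)$ of $W$. For other $w$, Lemma II.2(i) shows that the geodesic from $y_\sigma$ to $y'_\sigma$ meets the chord through $x$ parallel to $w$, at a point $z\in H$. Then $u(x,z)=\pm w$, and $-w$ is outside the semicircle.

If there is no $d$-critical neighbor, take $z\in H$ with direction $w_0$. Otherwise, the directions of the $d$-critical neighbors span an arc of $W$ with midpoint $\bar w$ and half-width $\pi/2-\alpha$, where $\alpha>0$. A unit vector has positive inner product with all of them exactly when its angle with $\bar w$ is less than $\alpha$.

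If $\alpha>\lambda/4$, rotate $w_0$ toward $\bar w$ by the angle $\lambda/4$, stopping at $\bar w$ if it is reached. The result lies in $W$. Its inner products in Definition IV.3 are at least $3\lambda/4$ in (a) and $\sin(\lambda/4)\ge\lambda/5$ in (b). Take $z\in H$ with this direction.

If $\alpha\le\lambda/4$, take $z=\pi_H(x)$, so that (b) holds. By (3), $u(x,z)$ is within angle $\alpha$ of $\bar w$, hence within $\lambda/2$ of $w_0$. So (a) holds too. ■

The next lemma is the main geometric step. It shows that a blocking neighbor lies well inside a pocket from which only points far from $o$ can be seen.

**Lemma A.3 (Blocking neighbors are hidden)** *Let $x\ne o$, let $x,y$ form an $E$-critical link, and suppose $\langle u(x,o),g(x,y)\rangle<\lambda$. Then there is a closed convex set $K$ with $\operatorname{dist}(y,K)\ge c$ such that every point $z$ seen from a point of $X\setminus K$ satisfies:*

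(i) *$d(o,z)\ge d(o,w)+c$ for some point $w$ seen from $x$;*

(ii) *$d(o,z)\ge d(o,x)-1+c$, provided $\langle u(x,o),u(x,y)\rangle>0$.*

*Proof:* Write $\gamma=\gamma_{xy}$, $L=d(x,y)$, $e=e(x,y)$, $u=u(x,y)$, $v=u(x,o)$ and $\mu=\omega^5/8$. The hypothesis implies $v\ne u$.

*Step 1: the geodesic departs from the segment.* Let $\chi(s)$ be the signed distance of $\gamma(s)$ from the line $xy$. Then $\chi'^2=1-\langle\gamma',e\rangle^2\ge1-\langle\gamma',e\rangle$. Since the link is $E$-critical,
$$\frac\eta2\le L-\|x-y\|\le\int_0^L\chi'^2=-\int_0^L\chi\chi''\le\frac{\max|\chi|}{\omega}.$$
Thus $\max|\chi|\ge4\mu$.

*Step 2: choice of a line.* Measure angles from $e$, oriented so that $u$ has angle $a\in[0,7\omega]$. Put $G=[-\mu,\max\{\mu,3a/4\}]$, and let $I$ be a shortest open arc between $u$ and $v$. We claim that $I$ meets $G$ or $G+\pi$.

If not, $I$ lies in one of the two complementary arcs. As $a$ is an endpoint of $I$, this forces $a\ge\mu$, and the angle $b$ of $v$ lies in $[3a/4,\pi-\mu]$. Then
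$$\langle v,u-e\rangle=2\sin(a/2)\sin(b-a/2)\ge2\cdot\frac\mu3\cdot\frac\mu5\ge2\lambda.$$
Hence $\langle v,g(x,y)\rangle\ge\lambda$, contrary to the hypothesis.

So there is a unit vector $e_\psi$, with angle $\psi\in G$, such that $e_\psi$ or $-e_\psi$ lies in $I$. The vectors $u$ and $v$ point strictly to opposite sides of the line $\ell=x+\mathbb Re_\psi$. We show that the signed distance $h$ from $\ell$, with a suitable sign, satisfies
$$h(\gamma(s^*))\ge\max\{0,h(y)\}+2c\quad\text{for some }s^*.\tag{6}$$
If $|\psi|\le\mu$, then $|h(y)|\le\mu$, while Step 1 gives a point of $\gamma$ with $|h|\ge4\mu\cos\mu-\mu\ge2\mu$. This proves (6). If $\mu<\psi\le3a/4$, choose the sign with $h(y)<0$. Then $(h\circ\gamma)'(0)=\sin(a-\psi)\ge\mu/5$. This derivative is $(1/\omega)$-Lipschitz and must vanish somewhere. At its first zero, $h\circ\gamma\ge\omega\mu^2/50\ge2c$, which again proves (6).

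*Step 3: the pocket.* Put $h_0=\max\{0,h(y)\}+c$, and choose $s_1<s^*<s_2$ with $h(\gamma(s_1))=h(\gamma(s_2))=h_0$. Let $\Sigma_0,\Sigma_1,\Sigma_2$ be the chords parallel to $\ell$ through $x,\gamma(s_1),\gamma(s_2)$. They are pairwise disjoint, since $\Sigma_1=\Sigma_2$ would force $h(\gamma(s^*))=h_0$.

Let $Z$ be the path component of $X\setminus\Sigma_2$ containing $y$, and put $K=X\setminus Z$. The set $Z$ is open for $d$, so $K$ is closed. A geodesic with endpoints in $K$ and a point in $Z$ would meet $\Sigma_2$ before and after that point, and so would follow $\Sigma_2$ in between. This is impossible, so $K$ is convex. Also $\operatorname{dist}(y,K)\ge h_0-h(y)\ge c$. By Lemma II.2(ii), $\gamma(s_1)\notin Z$, and hence $\Sigma_1\cap Z=\emptyset$.

By Lemma II.2(i), every path from $\gamma(s_1)$ or from $y$ to $o$ meets $\Sigma_0$. This has two consequences. First, every path from $\Sigma_1$ to $o$ meets $\Sigma_0$. Second, every path from $y$ to $o$ meets $\Sigma_1$: follow it until it reaches $\Sigma_0$, continue along $\Sigma_0$ to $x$, and apply Lemma II.2(ii).

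Let $z$ be seen from $q\in Z$. If $[q,z]$ met $\Sigma_1$, it would also meet $\Sigma_2$, and the two chords would coincide. So $z$ is joined to $y$ by a path avoiding $\Sigma_1$. Consequently $\gamma_{zo}$ meets $\Sigma_1$ at a point $w_1$, and afterwards meets $\Sigma_0$ at a point $w$. Therefore
$$d(o,z)\ge d(o,w)+\|w-w_1\|,\qquad\|w-w_1\|\ge h_0\ge c.\tag{7}$$
This proves (i).

*Step 4: proof of (ii).* Put $\xi(\cdot)=\langle\cdot-x,e_\psi\rangle$. By Lemma IV.2(i), $\xi$ increases strictly along $\gamma$. Since $\Sigma_1$ and $\Sigma_2$ are disjoint segments of one line,
$$\xi(w_1)<\xi(\gamma(s_2))\le s_2\le L-c\le1-c.$$
If $\xi(w)\ge0$, then $d(o,w)\ge d(o,x)-\xi(w)$ and $\|w-w_1\|\ge\xi(w)-1+c$, so (7) gives (ii).

Suppose $\xi(w)<0$. As $\langle u,v\rangle>0$, every vector in $I$ has positive inner product with both $u$ and $v$. Since $\langle u,e_\psi\rangle>0$, it is $e_\psi$ that lies in $I$, and so $\langle v,e_\psi\rangle>0$. Now $u(x,w)=-e_\psi$, and (2) gives $d(o,w)\ge d(o,x)$. Again (7) gives (ii). ■

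We now divide the evolution into stages. The construction and Lemma A.4 are valid for every $\tau$.

Let $B_\rho=\{z\in X\mid d(o,z)\le\rho\}$, and let $V_\rho$ be the relative convex hull of the set of points that see some point of $B_\rho$. Put $\rho(R)=\max\{0,R-1+c/2\}$, and consider the property
$$\mathcal I(R):\quad\text{every robot lies in }B_R\text{ and within distance }c/2\text{ of }V_{\rho(R)}.$$
Let $R_0$ be the least multiple of $c/4$ with $R_0\ge D+1$, and put $\Lambda=4R_0/c$. Targets lie in $\operatorname{rco}(N)$, so the robots never leave $B_D$. Hence $\mathcal I(R_0)$ always holds.

For $R=R_0,R_0-c/4,\dots,c/2$ in turn, we consider two consecutive stages, each with a function $f$ and a level $m$. Write $R'=R-c/4$ and $\rho'=\rho(R')$.

- *Ball stage:* $f=d(o,\cdot)^2$ and $m=(R-c/2)^2$.
- *Pocket stage:* $f=d(o,\cdot)^2+\Lambda\operatorname{dist}(\cdot,V_{\rho'})$ and $m=R'^2$.

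A stage ends at the first time, no earlier than its start, from which all robots permanently satisfy $f\le m+\sigma^2$. For $R=c/2$ we use only the ball stage, and after it all robots lie in $B_\sigma$. In every stage $f$ is continuous, satisfies (1), and vanishes at $o$.

**Lemma A.4 (Progress within a stage)** *Throughout both stages for $R$:*

(i) *$\mathcal I(R)$ holds, and all robots satisfy $f\le m+\Lambda$;*

(ii) *if at some time all robots satisfy $f\le M$, where $M\ge m+\sigma^2$, then each target computed at that time by a robot that is not clustered satisfies $f\le M-\sigma^2$.*

*Proof:* (i) We argue by downward induction on $R$. Assume that $\mathcal I(R)$ holds permanently from the start of the ball stage. In that stage $f\le R^2\le m+\Lambda$. When it ends, all robots lie permanently in $B_{R-c/2+\sigma}\subset B_{R'}$. Since $0\le R'-\rho'\le1$ and $B_{\rho'}\subset V_{\rho'}$, they satisfy $f\le m+\Lambda$ in the pocket stage. After that stage, a robot at $x\notin V_{\rho'}$ has $d(o,x)>\rho'$, so
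$$\Lambda\operatorname{dist}(x,V_{\rho'})\le R'^2-\rho'^2+\sigma^2\le2R'+\sigma^2\le2R_0.$$
Thus $\mathcal I(R')$ holds permanently.

(ii) Let $K_M=\{f\le M-\sigma^2\}$, a closed convex set containing $o$. Consider a robot at $x$ that is not clustered. By (1), its points $y_\sigma$ belong to $K_M$, so $H\subset K_M$. If $x\in K_M$ we are done. If $x\notin K_M$, then by Lemma A.2 it suffices to prove that the robot is free.

*Ball stage.* Here $d(o,x)>R-c/2$. Every critical neighbor $y$ has $\langle u(x,o),u(x,y)\rangle>0$, since otherwise (2) gives $f(y)\ge f(x)+d(x,y)^2>M$. Suppose an $E$-critical neighbor $y$ has $\langle u(x,o),g(x,y)\rangle<\lambda$, and take $K$ from Lemma A.3. By both parts of that lemma, every point $z$ seen from $X\setminus K$ has
$$d(o,z)>\max\{0,R-1+c/2\}=\rho(R).$$
Hence $V_{\rho(R)}\subset K$ and $\operatorname{dist}(y,V_{\rho(R)})\ge c$, contradicting $\mathcal I(R)$.

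*Pocket stage.* Here $f(x)>R'^2$ and $x\in B_{R'}$, so $x\notin V_{\rho'}$. Thus $x$ sees no point of $B_{\rho'}$. Suppose an $E$-critical neighbor violates the condition for being free. By Lemma A.3(i), every point $z$ seen from $X\setminus K$ has $d(o,z)>\rho'+c\ge\rho(R)$. This contradicts $\mathcal I(R)$ as before.

Finally, suppose a $d$-critical neighbor $y$ has $\langle u(x,o),u(x,y)\rangle\le0$. By Lemma II.2(iii), $u(x,z)=u(x,o)$ for all $z\in B_{\rho'}$. Then (2) gives $d(y,z)\ge d(x,y)\ge1-\zeta$ for all such $z$. It follows that
$$d(o,y)\ge\rho'+1-\zeta\ge R'+c/2-\zeta>R',$$
which contradicts $y\in B_{R'}$. ■

*Proof of Theorem V.1:* For $\tau=1$ any time can serve as the initial time, so (i) follows from Proposition IV.4 and Lemma IV.2. Statement (ii) holds because targets lie in $\operatorname{rco}(N)$. In particular, a closed convex set that contains all robots at one time contains them afterwards.

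To prove (iii), suppose that at time $t$ of some stage all robots satisfy $f\le M$, with $M\ge m+\sigma^2$. We claim that either they coincide at time $t+1$, or they all satisfy $f\le M-\sigma^2/2$ at time $t+2$.

If a robot is not clustered at time $t+1$, Lemma A.4 gives the required bound. Consider a robot that is clustered at time $t+1$, with neighbor set $N$. If $|N|=1$, then all robots coincide, by connectivity. Otherwise we show that at most one point of $N$ lies outside $K_M$. Let $p_i[t+1],p_j[t+1]\in N\setminus K_M$. By Lemma A.4, robots $i$ and $j$ were clustered at time $t$, and they were then within distance $12\sigma$. Every neighbor of either was within $16\sigma\le\eta$ of the other. They therefore had the same neighbor set, and moved to the same barycenter. So at least half of the points of $N$ lie in $K_M$, and (C5) proves the claim.

Starting from $M=m+\Lambda$, we conclude that each stage lasts at most $4\Lambda/\sigma^2$ steps, unless rendezvous occurs first. There are at most $8R_0/c$ stages. After the last one all robots lie in $B_\sigma$. They are then clustered with the same neighbor set, so they coincide one step later and do not move again. Since $R_0\le2(1+D)$, the total number of steps is at most
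$$\frac{128R_0^2}{c^2\sigma^2}+1\le513\,\omega^{-80}(1+D)^2\le T.$$

For (iv), the partition into components changes at most $k-1$ times, by (i). Hence it is constant on one of the intervals $[jT,(j+1)T]$, $0\le j<k$. On that interval each component evolves as an isolated group. Its diameter is at most $D$, by (ii) and the convexity of $d$. By (iii), each component is a single point at the end of the interval, and no robot moves afterwards. ■

## Appendix IV: Proofs of results in Section VI

We use a version of the standard agreement argument [11]. Put $\theta=n^{-3n\tau}$.

**Lemma A.5 (A gain spreads through the group)** *Let $\mathcal G_{\rm link}$ be initially connected, let $f$ be continuous and convex, and let $b\ge0$. Suppose that from time $t_1$ on all robots satisfy $f\le M$, and every target computed by a robot that is not clustered satisfies $f\le M-b$. Suppose also that some robot senses at time $t_1$ from a point where $f\le M-b$. Then all robots satisfy $f\le M-\theta b$ from time $t_1+2n\tau$ on.*

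*Proof:* Put $G_i[t]=M-f(p_i[t])$. If robot $j$ is clustered when it senses at time $s\ge t_1$, then by (C5) its target $z$ satisfies $M-f(z)\ge G_i[s]/n$, both for $i=j$ and for every neighbor $i$. If it is not clustered, then $M-f(z)\ge b$. By induction on $t$, the robot in the hypothesis satisfies
$$G_i[t]\ge n^{-(t-t_1)}b\tag{8}$$
for all $t\ge t_1$.

Suppose a robot satisfies (8) for all $t\ge t'$. At any time $t\ge t'+2\tau$, each of its initial neighbors occupies a target computed during $[t',t-1]$. The link is preserved, so that neighbor satisfies (8) at time $t$. By connectivity, all robots satisfy (8) from time $t_1+2n\tau$ on. In particular, they lie in the closed convex set $\{f\le M-\theta b\}$ at the $\tau$ consecutive times starting there. Every later position is either unchanged or a target computed at most $\tau$ steps earlier, so they stay in that set. ■

*Proof of Theorem VI.1:* Initial links are preserved by Proposition IV.4, and the robots stay in $\operatorname{rco}(P[0])$.

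Suppose that infinitely many targets are computed by robots that are not clustered. In any stage, Lemmas A.4 and A.5 with $b=\sigma^2$ turn a permanent bound $f\le M$, with $M\ge m+\sigma^2$, into an eventual bound $f\le M-\theta\sigma^2$. Thus every stage ends. After the last stage all robots are permanently clustered, a contradiction. So from some time on every target is a barycenter.

Let $t_1$ be a sensing instant after that time, and let $q$ be the position of a robot sensing then. Let $Y$ be the set of all positions occupied from $t_1$ on, and put $\Delta=\operatorname{diam}(Y)$. For $y\in Y$, apply Lemma A.5 with $f=d(y,\cdot)$, $M=\Delta$ and $b=\Delta-d(y,q)$. Every position $p$ occupied from time $t_1+2n\tau$ on satisfies
$$d(y,p)\le(1-\theta)\Delta+\theta\,d(y,q).$$
Let $p,p'$ be two such positions. Taking $y=q$ gives $d(q,p')\le(1-\theta)\Delta$, and then taking $y=p'$ gives $d(p,p')\le(1-\theta^2)\Delta$. Iterating, the diameter of the set of future positions tends to zero. Since $X$ is complete, all robots converge to one point. ■

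*Proof of Proposition VI.2:* Let $Q$ be the right half of the annulus $\epsilon\le\|p\|\le3\epsilon+\delta$. Then $Q_\epsilon$ is the part of the annulus $2\epsilon\le\|p\|\le2\epsilon+\delta$ with abscissa at least $\epsilon$. Place robots along the arc of radius $2\epsilon+\delta/2$ and polar angle in $[-\pi/4,\pi/4]$, including its ends, densely enough that $\mathcal G_{\rm sens}$ is connected. Then $D\le4\epsilon$, and the end robots are at Euclidean distance at least $2\sqrt2\,\epsilon$. A segment in $Q_{\epsilon-\delta}$ has length at most
$$2\sqrt{(2\epsilon+2\delta)^2-(2\epsilon-\delta)^2}\le8\sqrt{\epsilon\delta}.$$
The end robots therefore need at least $2\sqrt2\,\epsilon/(16\sqrt{\epsilon\delta})\ge\frac16\sqrt{\epsilon/\delta}$ steps to meet. ■

*Proof of Proposition VI.3:* From the square $[-10,10]^2$ cut out the triangular notch with vertices $(-2,10)$, $(-1,\frac12)$, $(0,10)$, and also its reflection in the origin. Take $\epsilon=\frac12$ and $r=10$. The set $X$ misses an open disk tangent to the horizontal axis from above at $v=(-1,0)$, and it misses the open vertical ray above $v$. The reflected statements hold below $-v$. Start from
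$$p_1=(-4,1),\quad p_2=(-3,0),\quad p_3=(3,0),\quad p_4=(4,-1).$$
We show that the following conditions persist:

- $p_1,p_2$ have abscissa less than $-1$, and $p_3,p_4$ have abscissa greater than $1$;
- $p_2,p_3$ lie on the axis, $p_1$ lies strictly above it, and $p_4$ lies strictly below it;
- consecutive robots are adjacent in $\mathcal G_{\rm sens}$.

A segment in $X$ from the left pair to the right pair has ordinate at most $0$ at abscissa $-1$ and at least $0$ at abscissa $1$. Its slope is thus nonnegative, which excludes all such segments except $[p_2,p_3]$. So $\mathcal G_{\rm sens}$ is a path, and it equals its locally-cliqueless graph. For each edge, the algorithm of [1] keeps both robots in a Euclidean convex subset of $X$ of diameter at most $r$ that contains their present positions. In particular, the three edges persist.

The set for the edge $p_2p_3$ contains $v$ and $-v$. It lies on the axis, because a segment from $v$ to a point above the axis, or from $-v$ to a point below it, leaves $X$. For the same reason, the set for the edge $p_1p_2$ does not contain $v$. Since it contains $p_2$, it has no axis point of abscissa at least $-1$. Hence robot $2$ stays on the axis strictly to the left of $v$.

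Robot $1$ moves toward the circumcenter of a subsegment of $[p_1,p_2]$ containing $p_1$. It covers at most half of $[p_1,p_2]$, so it stays above the axis with abscissa less than $-1$. The same arguments apply to robots $3$ and $4$. Therefore $\|p_2[t]-p_3[t]\|>2$ for all $t$. ■
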